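\documentclass[11pt,hidelinks]{article}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbf{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\OFF}{\mathrm{OFF}}
\newcommand{\ddim}{\dim(M)}
\newcommand{\Track}{\textsc{Track}}
\newcommand{\Expand}{\textsc{Expand}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\poly}{poly}

\title{Prior-Independent Online Algorithms for Metrical Task Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prior-independent online algorithm receives i.i.d.\ inputs from an unknown distribution. It is compared, over a finite horizon $T$ and with no additive term, to the optimal online algorithm for that distribution. Hartline, Johnsen, and Shah showed how to compute the best such ratio numerically for ski rental. This paper determines it, up to universal constants, for metrical task systems on every finite metric space $M$. With arbitrary nonnegative tasks and the worst initial state, the ratio is $\Theta(\min\{T,\ddim\})$, where $\ddim$ is the doubling dimension, and a deterministic algorithm attains it. We also determine how the ratio falls when samples are available in advance. Finally, we give a deterministic prior-independent algorithm whose expected cost on i.i.d.\ tasks is $O(\log n)$ times the expected \emph{offline} optimum, on every $n$-point space. A randomized variant has the same guarantee for tasks in random order. In the worst case, the corresponding ratios are $2n-1$ for deterministic algorithms and up to $\Theta(\log^2 n)$ for randomized ones.
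\end{abstract}

\section{Introduction}
\label{s:intro}

An online algorithm can be judged against a clairvoyant optimum on the worst input, or against the best online algorithm for a distribution that generates the input. \citet{HJS24} proposed a robust form of the second comparison. The inputs are independent and identically distributed, and the benchmark knows their distribution while the algorithm does not. The horizon is finite and no additive term is allowed, so whatever the algorithm spends on learning counts against it. The best ratio that can be guaranteed for all distributions is the \emph{prior-independent ratio}. Hartline et al.\ note that closed forms for such problems have generally been out of reach. They develop an approximation scheme instead and apply it to ski rental, which has two states and two possible inputs.

We ask what determines the prior-independent ratio of a general online problem with switching costs. Our setting is the \emph{metrical task system} of \citet{BLS92}. The states form an $n$-point metric space. Each input, called a task, assigns a nonnegative cost to every state. The algorithm sees the task, moves, and pays the distance moved plus the cost of its new state. This is the state-based model of Hartline et al.\ with metric transition costs. Ski rental is a two-point instance with two permitted tasks.

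In the worst case, the number of states governs the competitive ratio. It is $2n-1$ for deterministic algorithms \citep{BLS92}. For randomized algorithms it is $\Omega(\log n)$ on every space and $\Theta(\log^2 n)$ on the hardest ones \citep{BCLL21,BCR23}. We find that the prior-independent ratio is governed by the dimension of the space instead, and that randomization improves it by at most a constant factor.

\subsection{Results and Technical Contributions}
\label{ss:results}

All metric spaces are finite, and all guarantees compare expected costs with no additive term. The upper bounds hold for every initial state, and therefore also for any restricted family of tasks. The lower bounds choose the initial state and the tasks.

\paragraph{The Prior-Independent Ratio.}
For every metric space $M$ and horizon $T$, the prior-independent ratio is
\[
\Theta\big(\min\{T,\ddim\}\big),
\]
where $\ddim\le\log_2 n$ is the doubling dimension (Theorem~\ref{t:main}). For example, it is $O(1)$ on subsets of the line or plane and $O(k)$ on subsets of a $k$-dimensional normed space, however many states there are. If the algorithm may inspect $m$ samples before it starts, the optimal randomized ratio is $\Theta(1+\min\{T,T\ddim/(T+m)\})$ (Theorem~\ref{t:samples}).

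\paragraph{Deterministic Algorithms.}
The bound without samples is attained deterministically. The algorithm runs multiplicative weights in each cell of a hierarchical partition, using only a short random seed per cell. It extracts each seed from the order in which tasks arrive. Extraction is slow only when consecutive tasks are usually equal, and in that case a greedy rule is cheap while the algorithm waits.

\paragraph{Comparison with the Offline Optimum.}
On i.i.d.\ tasks, our deterministic algorithm is within $O(\log n)$ of the expected offline optimum on every space. With coin flips for seeds, the same bound holds for any collection of tasks presented in random order (Theorem~\ref{t:offline}). This is tight on the uniform metric. Thus the logarithmic bound that \citet{BCR23} refuted in the worst case does hold in both stochastic models.

The main step shows that some fixed state near the start is within $O(\log n)$ of the offline optimum. We encode the offline trajectory at every distance scale, recording roughly where it goes and roughly when. Summed over all scales, the code lengths lose only one logarithmic factor, with no dependence on the aspect ratio or the horizon.

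Against the offline optimum, $\log n$ cannot be replaced by any function of the dimension. For every $\epsilon>0$ there are spaces of bounded dimension on which even an algorithm that knows the distribution loses a factor $\Omega((\log n)^{1-\epsilon})$ (Theorem~\ref{t:separation}).

\subsection{Related Work}
\label{ss:related}

Prior-independent analysis comes from mechanism design \citep{HR08}. \citet{HJL20} apply it to expert learning, \citet{HJ21} give a lower bound method, and \citet{HJS24} formulate the problem studied here. Comparing to the offline optimum over a class of distributions is the diffuse adversary model of \citet{KP00}. \citet{DKTVZ21} study ski rental with samples.

The closest work on task systems is by \citet{CT26}. They learn, from samples of i.i.d.\ or Markov tasks, a policy whose long-run average cost is within an additive $\epsilon$ of the best online policy. Their sample bound for i.i.d.\ tasks is roughly linear in $n$. Our guarantee is incomparable: it loses a factor, but it is multiplicative, holds at every horizon, and includes the cost of learning.

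For the $k$-server problem with a known distribution, \citet{CL06} show that round trips from fixed centers approximate the best online policy. \citet{DEHLS17} extend this line of work to non-identical distributions. Our Lemma~\ref{l:static} is the argument of Cogill and Lall, written for task systems. Recently, \citet{KLNP26} and \citet{Chr26} proved that the fixed-center policy is $O(\log k)$-competitive against the offline optimum for a known distribution. Their case $k=n-1$ corresponds to tasks that forbid a single state. Theorem~\ref{t:offline} allows arbitrary tasks and an unknown distribution. It does not imply their result for general $k$.

We use several known techniques. \citet{BB00} analyze multiplicative weights with switching costs, and \citet{BBBT97} combine algorithms recursively on a tree. \citet{CM24} replace a randomized task system algorithm by a small team of deterministic ones. Lemma~\ref{l:team} is a version of their idea with a loss factor close to one. The bit extraction is due to \citet{vN51}. The offline bound uses chaining with a prior at each scale, as in \citet{AB07}, and the telescoping of ball sizes used by \citet{FRT04}. The spaces in Theorem~\ref{t:separation} are discrete versions of those of \citet{Laa00}.

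Section~\ref{s:model} defines the model. Section~\ref{s:pi} determines the prior-independent ratio, and Section~\ref{s:compare} treats the offline benchmark. Proofs of the lemmas and of Theorem~\ref{t:separation} are in the appendix.

\section{Robust Algorithm Design for Task Systems}
\label{s:model}

Let $(M,d)$ be a metric space with $n\ge2$ points, and let $s_0\in M$ be the initial state. We write $B(x,r)$ for the closed ball. A \emph{task} is a function $X:M\to[0,\infty)$. In step $t\in[T]$, an online algorithm observes $X_t$, chooses a state $s_t$, and pays $d(s_{t-1},s_t)+X_t(s_t)$. The least total cost of any sequence of states, chosen in hindsight, is denoted by $\OFF$. The letters $C,C_1,C_2$ denote universal constants, and $C$ may change from line to line.

\paragraph{Prior-Independent Design.}
The tasks are drawn i.i.d.\ from a Borel distribution $D$ with $\E[\min_x X(x)]<\infty$. Without this condition every algorithm has infinite expected cost. Let $A(D)$ be the expected cost of algorithm $A$. Let $\OPT_D$ be the Bayesian optimal cost, that is, the infimum of $A(D)$ over online algorithms. Clearly $\E[\OFF]\le\OPT_D$.

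\begin{definition}
The \emph{prior-independent ratio} $\beta_T(M)$ is the infimum of all $\beta$ such that, for every initial state, some randomized online algorithm $A$ satisfies $A(D)\le\beta\cdot\OPT_D$ for all $D$. The algorithm may depend on $M$, $s_0$ and $T$. The ratio $\beta_{T,m}(M)$ is defined in the same way for algorithms that first see $m$ additional independent samples from $D$ at no cost.
\end{definition}

\paragraph{Doubling Dimension.}
We use the following standard notion.

\begin{definition}
Let $\lambda$ be the least integer such that every subset of $M$ can be partitioned into at most $\lambda$ sets of at most half its diameter. The \emph{doubling dimension} is $\ddim=\log_2\lambda$, so that $1\le\ddim\le\log_2n$.
\end{definition}

\begin{fact}
\label{f:doubling}
\begin{enumerate}
\item[(a)] A set of diameter at most $\rho$ can be partitioned in polynomial time into at most $\lambda^2$ sets of diameter at most $\rho/2$.
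\item[(b)] For some $\rho>0$, there are $\lambda$ points whose pairwise distances lie in $(\rho/4,\rho]$.
\item[(c)] A number $\kappa$ with $\ddim\le\kappa\le3\ddim$ can be computed in polynomial time.
\end{enumerate}
\end{fact}

We fix such a number $\kappa$ for the rest of the paper.

\paragraph{Anchors.}
The cheapest way to serve task $X_t$ starting from $x$, and its expectation, are
\[
g_t(x)=\min_{y\in M}\{d(x,y)+X_t(y)\},\qquad \phi(x)=\E[g_t(x)].
\]
Both functions are nonnegative and $1$-Lipschitz, and $g_t\le X_t$. Our algorithms choose \emph{anchors} $x_0=s_0,x_1,\dots,x_T$, where $x_t$ may depend on $X_1,\dots,X_t$. They serve task $t$ at a state that attains $g_t(x_t)$. The \emph{anchor cost} of step $t$ is $d(x_{t-1},x_t)+g_t(x_t)$.

\begin{lemma}
\label{l:static}
\begin{enumerate}
\item[(a)] Serving the tasks from any sequence of anchors costs at most twice its total anchor cost.
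\item[(b)] For every $D$, some state $z$ satisfies $d(s_0,z)+T\phi(z)\le2\,\OPT_D$. Moreover, $\OPT_D\ge\phi(s_0)$ and $\OPT_D\ge T\min_x\phi(x)$.
\end{enumerate}
\end{lemma}

\section{The Prior-Independent Ratio}
\label{s:pi}

In this section we prove the main result.

\begin{theorem}
\label{t:main}
For every finite metric space $M$ with at least two points and every $T\ge1$,
\[
\beta_T(M)=\Theta\big(\min\{T,\ddim\}\big),
\]
with universal constants. The upper bound is attained by a deterministic algorithm.
\end{theorem}

By Lemma~\ref{l:static}, it is enough to compete with the best fixed anchor $z$. Section~\ref{ss:team} shows how to combine algorithms using a short seed. Section~\ref{ss:track} competes with every $z$ in a given ball, and Section~\ref{ss:expand} removes the need to know its radius. Section~\ref{ss:lower} gives the lower bound and the extension to samples.

\subsection{Combining Algorithms with a Short Seed}
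\label{ss:team}

Consider $N$ experts. In each step, a \emph{switching rule} observes losses $\ell_t(1),\dots,\ell_t(N)\ge0$ and then selects an expert. It pays the loss of that expert, plus $\rho$ if its selection has changed.

\begin{lemma}
\label{l:team}
Let $\rho>0$, $\eta\in(0,1]$ and $b=\lceil\log_2(2N/\eta)\rceil$. There are $2^b$ deterministic switching rules such that, for every loss sequence and every expert $i$, their average cost is at most
\[
(1+\eta)^2\Big(\sum_t\ell_t(i)+\frac{\rho\ln N}{\eta}\Big).
\]
\end{lemma}

The factor $(1+\eta)^2$ will be paid once at each level of a hierarchy. Since the depth is unbounded, it is important that this factor can be taken close to one.

\subsection{Competing Within a Ball}
\label{ss:track}

Fix a radius $R\ge0$, and put $\rho_j=2R\cdot2^{-j}$ and $\eta_j=(j+1)^{-2}$. The ball $B(s_0,R)$ is the only \emph{cell} of level $0$. Using Fact~\ref{f:doubling}(a), we split each level-$j$ cell with more than one point into at most $\lambda^2$ \emph{children} of diameter at most $\rho_{j+1}$. These are the cells of level $j+1$. The process ends with singletons.

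The procedure $\Track(K)$ chooses anchors in a level-$j$ cell $K$, and it can be started at any time. If $K$ is a singleton, it stays there. Otherwise let $N$ be the number of children, let $b=\lceil\log_2(2N/\eta_j)\rceil$, and proceed in two phases.

\begin{itemize}
\item \emph{Warm-up.} In each step, choose the anchor that minimizes $g_t$ over $K$, with ties broken in a fixed order. Group the tasks into consecutive disjoint pairs. Each pair of unequal tasks yields one bit, which records whether the first is lexicographically smaller than the second. The phase ends when $b$ bits have been collected. They form the \emph{seed}.
\item \emph{Main phase.} From the next step on, simulate a new run of $\Track$ in every child. Treat these runs as experts whose losses are their anchor costs. Apply Lemma~\ref{l:team} with parameters $\rho_j,\eta_j$, and follow the switching rule indexed by the seed. The anchor is that of the selected run.
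\end{itemize}

The cost of a run is its total anchor cost, excluding the move to its first anchor. In the \emph{randomized variant}, every run skips the warm-up and draws its seed by independent coin flips.

\begin{lemma}
\label{l:track}
For every $z\in B(s_0,R)$, the expected cost of $\Track(B(s_0,R))$ on $k$ i.i.d.\ tasks is at most $C_1(k\phi(z)+\kappa R)$. The randomized variant satisfies this bound on every fixed task sequence, with $\sum_tg_t(z)$ in place of $k\phi(z)$.
\end{lemma}

\subsection{Finding the Radius}
\label{ss:expand}

The algorithm $\Expand$ works in epochs, beginning with radius $R=0$. An epoch follows a new run of $\Track(B(s_0,R))$ with a budget of $8C_1\kappa R$. If step $t$ would take the cost of that run above the budget, the epoch \emph{fails}. The algorithm then uses the anchor $s_0$ in step $t$, sets
\[
R\leftarrow\max\{2R,\ g_t(s_0)/\kappa\},
\]
and starts the next epoch in step $t+1$.

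This algorithm is deterministic and does not use $T$. In step $t$ at most $t$ levels are active, and each has at most $n$ cells. A step therefore takes $\poly(n,t)$ arithmetic operations, comparisons and exponentiations.

\begin{lemma}
\label{l:expand}
For every $D$, $T$ and $z\in M$, the expected anchor cost of $\Expand$ is at most
\[
C_2\big(\kappa\,d(s_0,z)+T\phi(z)\big),
\]
and its anchors satisfy $\E[\max_td(s_0,x_t)]\le12\,(d(s_0,z)+T\phi(z)/\kappa)$. The randomized variant satisfies these bounds on every fixed task sequence, with $\sum_tg_t(z)$ in place of $T\phi(z)$.
\end{lemma}

Only the distance to $z$ is multiplied by the dimension. We use this in Theorems~\ref{t:samples} and~\ref{t:offline}.

\subsection{The Lower Bound and the Value of Samples}
\label{ss:lower}

For the lower bound, the adversary hides a free state among the points of Fact~\ref{f:doubling}(b). Each task reveals at most one bit about that state.

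\begin{lemma}
\label{l:lower}
For all $T\ge1$ and $m\ge0$, we have $\beta_{T,m}(M)\ge\frac1{512}\min\{T,\,T\ddim/(T+m)\}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:main}]
The lower bound is Lemma~\ref{l:lower} with $m=0$. By Lemmas~\ref{l:static} and~\ref{l:expand}, $\Expand$ has expected cost at most $4C_2\kappa\,\OPT_D$. By Lemma~\ref{l:static}, keeping the anchor at $s_0$ costs at most $2T\phi(s_0)\le2T\,\OPT_D$. Use the first algorithm if $T>\kappa$ and the second otherwise.
\end{proof}

\begin{theorem}
\label{t:samples}
For every finite metric space $M$ with at least two points, every $T\ge1$ and every $m\ge0$,
\[
\beta_{T,m}(M)=\Theta\Big(1+\min\Big\{T,\ \frac{T\ddim}{T+m}\Big\}\Big).
\]
\end{theorem}

\begin{proof}
The lower bound follows from Lemma~\ref{l:lower} and $\beta_{T,m}\ge1$. Theorem~\ref{t:main} gives the upper bound for $m\le T$, and the bound $O(T)$ for all $m$. It remains to prove $O(1+\kappa T/m)$ for $m>T$.

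Simulate $\Expand$ on $k=\min\{m,\lceil\kappa T\rceil\}$ samples. Choose $\hat z$ uniformly from its anchors $x_0,\dots,x_{k-1}$, and use $\hat z$ as a fixed anchor for the real tasks. The anchor cost of simulated step $t$ is at least $g_t(x_{t-1})$, whose expectation is $\E[\phi(x_{t-1})]$. For the state $z$ of Lemma~\ref{l:static}(b), Lemma~\ref{l:expand} therefore gives
\[
\E[\phi(\hat z)]\le C_2\Big(\frac{\kappa\,d(s_0,z)}{k}+\phi(z)\Big),\qquad
\E[d(s_0,\hat z)]\le12\big(d(s_0,z)+2T\phi(z)\big).
\]
Hence $\E[d(s_0,\hat z)+T\phi(\hat z)]\le C(1+\kappa T/m)\,\OPT_D$.
\end{proof}

\section{Comparison of Models}
\label{s:compare}

We now replace the Bayesian benchmark by the offline optimum. Besides i.i.d.\ tasks, we consider the \emph{random-order} model, in which an adversary fixes $T$ tasks and they arrive in uniformly random order. In that model, $\phi(x)=\E[g_t(x)]$ is the average over the fixed tasks.

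\subsection{A Logarithmic Bound Against the Offline Optimum}

\begin{theorem}
\label{t:offline}
Consider any metric space with $n\ge2$ points, any initial state and any horizon.
\begin{enumerate}
\item[(a)] On i.i.d.\ tasks from any distribution, the deterministic algorithm $\Expand$ has expected cost at most $C\log n\cdot\E[\OFF]$.
\item[(b)] On any tasks in random order, its randomized variant has expected cost at most $C\log n\cdot\E[\OFF]$.
\end{enumerate}
On the uniform metric with $T\ge\log_2n$, every randomized algorithm that does not know the distribution or the tasks in advance has ratio $\Omega(\log n)$ in both models.
\end{theorem}

The theorem rests on a lemma that does not involve any algorithm.

\begin{lemma}
\label{l:goodstate}
In either model, let $\Lambda=4\,\E[\OFF]$. Some $z\in B(s_0,\Lambda)$ satisfies $T\phi(z)\le C\Lambda\ln n$.
\end{lemma}

The idea is as follows. If $\phi$ is large throughout the ball, then any fixed trajectory is very likely to be expensive. The offline optimum can be cheap only by choosing among many trajectories. However, a cost of order $\rho$ can be avoided only by a move of order $\rho$. For costs of that size, it is enough to count trajectories up to accuracy $\rho$.

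The next lemma does the counting. A \emph{walk} is a sequence $\gamma_0=s_0,\gamma_1,\dots,\gamma_T$ of states, and its length is $\sum_td(\gamma_{t-1},\gamma_t)$. A \emph{sketch} is an element of $(M\cup\{\bot\})^T$, where $\bot$ marks an omitted step.

\begin{lemma}
\label{l:code}
For each $\rho>0$ there is a distribution $\pi_\rho$ on sketches, depending only on $M,s_0,T$ and $\rho$, with the following property. Let $\Lambda,\mu>0$, and let $\gamma$ be a walk of length at most $\Lambda$. There are sets $E_\rho\subseteq[T]$ such that the families
\[
\Omega_\rho=\{\omega:\ \omega_t=\bot\text{ for }t\in E_\rho,\ \ \omega_t\in B(\gamma_t,3\rho)\text{ for }t\notin E_\rho\}
\]
satisfy
\[
\sum_{\rho\in\{\Lambda,\Lambda/2,\Lambda/4,\dots\}}\Big(\mu|E_\rho|+\rho\ln\frac1{\pi_\rho(\Omega_\rho)}\Big)\le C\Lambda\Big(\ln n+\ln\Big(1+\frac{T\mu}{\Lambda}\Big)\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{t:offline}]
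Apply Lemma~\ref{l:expand} to the state $z$ of Lemma~\ref{l:goodstate}. In the random-order model, apply it to each order and use $\sum_tg_t(z)=T\phi(z)$. Since $\kappa\le3\log_2n$, the expected anchor cost is $O(\Lambda\log n)$. Lemma~\ref{l:static}(a) gives both upper bounds.

The uniform metric has dimension $\log_2n$. The i.i.d.\ lower bound thus follows from Lemma~\ref{l:lower} and $\E[\OFF]\le\OPT_D$. Conditioned on their multiset, i.i.d.\ tasks are in random order, so the lower bound extends to that model.
\end{proof}

\subsection{Separating the Benchmarks}

Theorem~\ref{t:offline} separates stochastic from worst-case inputs on the spaces of \citet{BCR23}. The next result separates the two stochastic benchmarks.

\begin{theorem}
\label{t:separation}
For every integer $q\ge2$ there is a constant $c_q>0$ with the following property. For infinitely many $n$, there are an $n$-point space of doubling dimension $O(\log q)$, an initial state and a distribution $D$ such that, for all sufficiently large $T$,
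\[
\OPT_D\ \ge\ c_q(\log n)^{1-1/q}\,\E[\OFF]\ >\ 0 .
\]
\end{theorem}

For fixed $q$, the prior-independent ratio of these spaces is bounded. Not knowing the distribution costs a constant factor, while not knowing the future costs nearly a logarithmic one.

\section{Conclusion}

For metrical task systems, the prior-independent ratio is the smaller of the horizon and the doubling dimension, up to constants, and deterministic algorithms attain it. Against the offline optimum, unknown i.i.d.\ tasks and randomly ordered tasks both admit a logarithmic ratio on every finite space.

We have not optimized the constants. We have also not determined the ratio for a particular initial state or a restricted family of tasks, where it can be smaller than our bound. Computational methods such as those of \citet{HJS24} remain relevant for these finer questions.

\appendix

\section{Proofs for Section~\ref{s:model}}

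\begin{proof}[Proof of Fact~\ref{f:doubling}]
(a) Greedily choose a maximal subset of centers with pairwise distances greater than $\rho/4$, and assign each point to a nearest center. The resulting parts have diameter at most $\rho/2$. The set also has a partition into at most $\lambda^2$ sets of diameter at most $\rho/4$, and each of these contains at most one center.

(b) By the minimality of $\lambda$, some set of diameter $\rho>0$ requires $\lambda$ parts. The construction in (a) must find at least $\lambda$ centers in it.

(c) For every point $x$ and every positive distance $r$ occurring in $M$, choose a maximal subset of $B(x,r)$ with pairwise distances greater than $r/4$. Let $\lambda'$ be the largest size found. Every set of diameter $r$ lies in such a ball, so $\lambda\le\lambda'$. Each ball has diameter at most $2r$, so $\lambda'\le\lambda^3$. Take $\kappa=\log_2\lambda'$.
\end{proof}

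\begin{proof}[Proof of Lemma~\ref{l:static}]
(a) Let $s_t$ attain $g_t(x_t)$, so that $d(s_t,x_t)\le g_t(x_t)$. Step $t$ costs at most $d(s_{t-1},x_{t-1})+d(x_{t-1},x_t)+g_t(x_t)$. Sum over $t$ and use $x_0=s_0$.

(b) Any online algorithm $A$ pays at least $g_t(s_{t-1})$ in step $t$, and $s_{t-1}$ is independent of $X_t$. Thus $A(D)\ge\sum_{t=0}^{T-1}\E[\phi(s_t)]$, which gives the last two claims. Also $A(D)\ge\E[d(s_0,s_t)]$ for every $t$. For $\tau$ uniform in $\{0,\dots,T-1\}$, it follows that $\E[d(s_0,s_\tau)+T\phi(s_\tau)]\le2A(D)$. Hence $\min_z\{d(s_0,z)+T\phi(z)\}\le2A(D)$. Take the infimum over $A$.
\end{proof}

\section{Proofs for Section~\ref{s:pi}}

\begin{proof}[Proof of Lemma~\ref{l:team}]
Define
\[
w_t(i)=\exp\Big(-\frac\eta\rho\sum_{u\le t}\ell_u(i)\Big),\quad W_t=\sum_iw_t(i),\quad p_t=\frac{w_t}{W_t},\quad \Phi_t=\frac\rho\eta\ln\frac N{W_t}.
\]
Then $\Phi_0=0$ and $\Phi_t\le\sum_{u\le t}\ell_u(i)+(\rho/\eta)\ln N$ for every $i$. Put $\delta_t=\Phi_t-\Phi_{t-1}$. Since $W_{t-1}/W_t=\sum_ip_t(i)e^{\eta\ell_t(i)/\rho}$, Jensen's inequality gives
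\begin{equation}
\label{e:service}
\sum_ip_t(i)\ell_t(i)\le\delta_t .
\end{equation}
Since $p_{t-1}(i)\ge p_t(i)W_t/W_{t-1}$, we also have
\begin{equation}
\label{e:move}
\sum_i\big(p_{t-1}(i)-p_t(i)\big)_+=\sum_i\big(p_t(i)-p_{t-1}(i)\big)_+\le1-\frac{W_t}{W_{t-1}}\le\frac{\eta\delta_t}{\rho}.
\end{equation}

Represent the $H=2^b$ rules by tokens placed on experts, and let $h(i)$ be the number of tokens on expert $i$. Give expert $i$ the capacity $c_t(i)=(H+2N)p_t(i)$. In step $t$, first remove tokens one at a time until $h(i)\le c_t(i)$ for all $i$. Then place each removed token on an expert that currently satisfies $h(i)+2\le c_t(i)$. Such an expert exists because the capacities sum to $H+2N$. The initial placement uses the same rule with $c_0$, and all choices are made in a fixed order.

Consider the potential $\sum_i(h(i)+1-c(i))_+$, where $c$ is the current capacity. It is zero initially. A removal lowers it by one, and a placement leaves it unchanged. Updating the capacities raises it by at most $\sum_i(c_{t-1}(i)-c_t(i))_+$. By \eqref{e:move}, the number of removals up to time $t$ is therefore at most $(H+2N)\eta\Phi_t/\rho$.

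By \eqref{e:service} and the capacity constraints, the total loss of the tokens is at most $(H+2N)\Phi_t$. Their average cost is thus at most $(1+2N/H)(1+\eta)\Phi_t\le(1+\eta)^2\Phi_t$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:track}]
A cell has $N\le2^{2\kappa}$ children, so a seed at level $j$ has at most $b_j=2\kappa+2+2\log_2(j+1)$ bits. Put
\[
P_j=\prod_{i\ge j}(1+\eta_i)^2,\qquad Q_j=\sum_{i\ge j}\rho_i\Big(2b_i+1+\frac{2\kappa}{\eta_i}\Big).
\]
Then $P_0\le e^{\pi^2/3}$ and $Q_0\le C\kappa R$. Let $f_j(k)$ be the expected cost on $k$ tasks of $\Track(K)$, where $K$ is the level-$j$ cell containing $z$. It suffices to prove
\begin{equation}
\label{e:induction}
f_j(k)\le P_j\big(k\phi(z)+Q_j\big).
\end{equation}
We use induction from the singleton cell upward. For a singleton, the cost is $k\phi(z)$.

For the inductive step, extend the input to an infinite i.i.d.\ sequence. Let $\tau$ be the length of the warm-up and $b$ the length of the seed. During the warm-up $g_t(x_t)\le g_t(z)$. As $\tau$ is a stopping time, these terms have expected sum at most $\phi(z)\,\E[\min\{\tau,k\}]$.

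The warm-up moves only when two consecutive tasks differ. Let $\theta=\Pr[X_1\ne X_2]$. If $\theta=0$, it almost surely never moves. Otherwise it reads a random number $L$ of pairs, with $\E[L]=b/\theta$. There are exactly $b$ changes within these pairs. The event $L\ge i$ depends only on the first $i-1$ pairs, so it is independent of the event $X_{2i}\ne X_{2i+1}$. The expected number of changes between pairs is thus at most $\sum_i\Pr[L\ge i]\,\theta=b$. Hence the expected movement during the warm-up is at most $2b\rho_j$.

Now condition on $\tau=u<k$. Swapping the tasks within a pair preserves the input distribution and does not change which pairs are unequal. The seed is therefore uniform. It is also independent of $X_{u+1},\dots,X_k$, which are i.i.d.\ and determine the losses of all the children. Entering the main phase costs at most $\rho_j$ in movement, and so does each switch between children. By Lemma~\ref{l:team}, the conditional expected cost of the main phase is at most
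\[
\rho_j+(1+\eta_j)^2\Big(f_{j+1}(k-u)+\frac{2\kappa\rho_j}{\eta_j}\Big).
\]
Apply the induction hypothesis, average over $\tau$, and add the warm-up cost. Since $\min\{\tau,k\}+(k-\tau)_+=k$, we obtain \eqref{e:induction}.

In the randomized variant there is no warm-up, and each seed is independent of the runs in the children. The same induction applies to every fixed task sequence.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:expand}]
Let $R_0=0,R_1,R_2,\dots$ be the radii that the algorithm sets, including one set in step $T$, and let $S=\sum_iR_i$. Epoch $i$ spends at most $8C_1\kappa R_i$ within its run, and at most $2R_i$ to leave and return to $s_0$. If it fails in step $t$, then $g_t(s_0)\le\kappa R_{i+1}$. The anchor cost is thus at most $(8C_1+3)\kappa S$, and every anchor is within distance $S$ of $s_0$. It remains to show that
\[
\E[S]\le12R^*,\qquad\text{where } R^*=d(s_0,z)+T\phi(z)/\kappa .
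\]

Let $Y=\max_tg_t(s_0)/\kappa$. The Lipschitz property gives $\kappa Y\le d(s_0,z)+\sum_tg_t(z)$, so $\E[Y]\le R^*$. Also $S\le2^TY$, so $\E[S]$ is finite.

Condition on the history at the start of an epoch with $R_i\ge R^*$. Its ball contains $z$, and the remaining tasks are i.i.d. By Lemma~\ref{l:track}, its run would have expected cost at most $2C_1\kappa R_i$ on all remaining tasks. By Markov's inequality, the epoch fails with probability at most $1/4$.

Each radius is at least twice the previous one. We divide the radii $R_i$ with $i\ge1$ into three classes.
\begin{itemize}
\item Those with $R_i>2R_{i-1}$ are at most $Y$, so they sum to at most $2Y$.
\item Those with $R_i=2R_{i-1}$ and $R_{i-1}<R^*$ sum to at most $4R^*$.
\item Those with $R_i=2R_{i-1}$ and $R_{i-1}\ge R^*$ have expected sum at most $2\cdot\frac14\E[S]$.
\end{itemize}
Hence $\E[S]\le6R^*+\E[S]/2$, as required. For the randomized variant on a fixed sequence, replace $T\phi(z)$ by $\sum_tg_t(z)$ and note that each epoch uses fresh coins.
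\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:lower}]
Let $P$ be the set of $\lambda$ points from Fact~\ref{f:doubling}(b), and take $s_0\in P$. Put $\theta=\min\{1,\ddim/(4(T+m))\}$. For $z\in P$, define $D_z$ as follows. With probability $1-\theta$ the task is zero. Otherwise the task is \emph{active}: draw $Q\subseteq P$ containing $z$ and containing each other point independently with probability $1/2$. The task costs $0$ on $Q$ and $\rho$ on $M\setminus Q$. Moving to $z$ shows that $\OPT_{D_z}\le\rho$.

Choose $z$ uniformly, and fix an algorithm and a step $t$. At most one point of $P$ is within distance $\rho/8$ of $s_{t-1}$. Call it the algorithm's \emph{guess}, if it exists.

Condition on which samples and earlier tasks are active, and let $h$ be their number. Given $z$, each sequence of $h$ subsets of $P$ has probability at most $2^{-(\lambda-1)h}$. There are $2^{\lambda h}$ sequences, and for each one the probabilities of the possible guesses sum to at most one. The guess therefore equals $z$ with probability at most $2^h/\lambda$.

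Since $\E[h]\le\ddim/4$, we have $h\le\ddim/2$ with probability at least $1/2$. In that case $2^h/\lambda\le2^{-1/2}<3/4$. So the guess is wrong or absent with probability at least $1/8$.

Given this event, with probability at least $\theta/2$ task $t$ is active and $Q$ has no point within $\rho/8$ of $s_{t-1}$. The algorithm then pays at least $\rho/8$. Averaged over $z$, its expected total cost is at least $T\theta\rho/128$. Hence $\beta_{T,m}(M)\ge T\theta/128$, which implies the claim.
\end{proof}

\section{Proofs for Section~\ref{s:compare}}

In the next two proofs, sums over $\rho$ range over $\{\Lambda,\Lambda/2,\Lambda/4,\dots\}$. We repeatedly use the fact that the scales $\rho\le a$ sum to at most $2a$.

\begin{proof}[Proof of Lemma~\ref{l:code}]
\emph{The distribution.} Form a binary tree of time intervals with root $[T]$. Every interval with at least two elements is split into two intervals whose sizes differ by at most one. Let $v_0=s_0,v_1,\dots$ be the following Markov chain. From $v$, it moves to a uniform point of $B(v,4\rho)$ with probability $1/2$, and to a uniform point of $M$ otherwise.

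A sketch is drawn from $\pi_\rho$ in two stages. First, starting from the root, split each interval that has children with probability $1/2$, and recurse on the children. This produces a partition of $[T]$. Second, visit the parts from left to right. For each part, advance the chain by $k\ge0$ steps with probability $2^{-k-1}$. Then label all steps of the part with the current state of the chain or with $\bot$, each with probability $1/2$.

\medskip\noindent\emph{Describing when the walk moves.} For an interval $I$ of the tree, let $\osc(I)$ be the diameter of $\{\gamma_t:t\in I\}$. Call $I$ \emph{busy} at scale $\rho$ if $\min\{\osc(I),\mu|I|\}>\rho$, and let $b_\rho$ be the number of busy intervals. Ancestors of busy intervals are busy, and singletons are not. The maximal intervals that are not busy therefore partition $[T]$ into $b_\rho+1$ parts.

Let $E_\rho$ be the union of the parts with $\osc(I)>\rho$. Each of these has $\mu|I|\le\rho$, so
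\begin{equation}
\label{e:omit}
\mu|E_\rho|\le\rho\,(b_\rho+1).
\end{equation}

We claim that, with $U=T\mu$,
\begin{equation}
\label{e:busy}
\sum_\rho\rho\,b_\rho\le2\sum_I\min\{\osc(I),\mu|I|\}\le2\Lambda\Big(5+\log_2\Big(1+\frac{n^2U}{\Lambda}\Big)\Big).
\end{equation}
The first inequality is immediate. For the second, consider an unordered pair $e$ of distinct states. Let $d_e$ be their distance, let $k_e$ be the number of moves of $\gamma$ between them, and put $w_e=d_ek_e$. Thus $\sum_ew_e\le\Lambda$.

The states visited during $I$ are connected by the pairs traversed within $I$. So $\osc(I)$ is at most the sum of $d_e$ over these pairs, \emph{each counted once}. At depth $i$ of the tree, at most $\min\{k_e,2^i\}$ intervals contain a traversal of $e$. Any such interval satisfies $2\le|I|\le\lceil T2^{-i}\rceil$, and hence $|I|\le2T2^{-i}$. Therefore
\[
\sum_I\min\{\osc(I),\mu|I|\}\le\sum_{e:\,k_e>0}\ \sum_{i\ge0}\min\{k_e,2^i\}\cdot\min\{d_e,2U2^{-i}\}.
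\]
For fixed $e$, the terms with $2^i\le k_e$ sum to at most $2w_e$. So do the terms with $2^i\ge2U/d_e$. At most $1+\log_2(1+2U/w_e)$ terms remain, and each is at most $w_e$. The function $w\log_2(1+2U/w)$ is concave and increasing, and there are at most $n^2/2$ pairs. Jensen's inequality now gives \eqref{e:busy}.

\medskip\noindent\emph{Describing where the walk moves.} Define \emph{checkpoints} $y_0,\dots,y_{N_\rho}$ at scale $\rho$. Start with $y_0=s_0$, and let $y_i$ be the first subsequent position of the walk at distance greater than $\rho$ from $y_{i-1}$. At all times, the walk is within $\rho$ of its latest checkpoint. Call index $i$ \emph{long} if $d(y_{i-1},y_i)>2\rho$, and let $L_\rho$ be the number of long indices. Put
\[
a_{\rho,i}=\ln\frac{|B(y_i,7\rho)|}{|B(y_i,\rho)|}.
\]
We claim that
\begin{equation}
\label{e:space}
\sum_\rho\rho L_\rho\le2\Lambda,\qquad
\sum_\rho\rho N_\rho\le2\Lambda(4+\log_2n),\qquad
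\sum_\rho\rho\sum_{i=1}^{N_\rho}a_{\rho,i}\le8\Lambda\ln n .
\end{equation}

Write $\ell_t=d(\gamma_{t-1},\gamma_t)$. A checkpoint with a long index is reached by a move with $\ell_t>\rho$. This proves the first bound.

For the second, erase loops from the portion of the walk between $y_{i-1}$ and $y_i$. What remains has fewer than $n$ moves and length greater than $\rho$. The moves in it that are longer than $\rho/(2n)$ thus have total length at least $\rho/2$. It follows that
\[
\rho N_\rho\le2\sum_t\min\{\ell_t,\rho\}\,\ind[\rho<2n\ell_t].
\]
For fixed $t$, the scales $\rho\le\ell_t$ contribute at most $2\ell_t$ to the sum. At most $2+\log_2n$ further scales contribute $\ell_t$ each. This proves the second bound.

For the third, let $\sigma_t=\ell_1+\dots+\ell_t$, and define $x(u)=\gamma_t$ for $u\in(\sigma_{t-1},\sigma_t]$. If checkpoint $y_i$ is reached at time $t$, associate with it the interval $(\sigma_t-\rho/2,\sigma_t]$. At a fixed scale these intervals are disjoint. On the interval of $y_i$ we have $d(x(u),y_i)\le\rho/2$. Consequently,
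\[
\rho\sum_ia_{\rho,i}\le2\int_0^{\sigma_T}\ln\frac{|B(x(u),8\rho)|}{|B(x(u),\rho/2)|}\,du .
\]
For each $u$, the sum of the integrand over $\rho$ telescopes to at most $4\ln n$. This proves \eqref{e:space}.

\medskip\noindent\emph{The probability of $\Omega_\rho$.} Consider the event that all of the following occur when a sketch is drawn.
\begin{enumerate}
\item The partition is the one defined above. This has probability at least $2^{-2b_\rho-1}$.
\item For each part, the total number of steps of the chain so far equals the index of the latest checkpoint at the first time in that part. Given the partition, this has probability at least $2^{-N_\rho-b_\rho-1}$.
\item Exactly the parts contained in $E_\rho$ are labeled $\bot$. Given the partition, this has probability $2^{-b_\rho-1}$.
\item We have $v_i\in B(y_i,\rho)$ for all $i\le N_\rho$.
\end{enumerate}
To bound the probability of the last event, suppose that $v_{i-1}\in B(y_{i-1},\rho)$. If $i$ is not long, then
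\[
B(y_i,\rho)\subseteq B(v_{i-1},4\rho)\subseteq B(y_i,7\rho),
\]
so the next transition succeeds with probability at least $e^{-a_{\rho,i}}/2$. If $i$ is long, it succeeds with probability at least $1/(2n)$. The chain is independent of the other choices.

When all four events occur, the sketch lies in $\Omega_\rho$. Indeed, the label of a part outside $E_\rho$ is within $\rho$ of a checkpoint. That checkpoint is within $\rho$ of the first position in the part, and the part has $\osc(I)\le\rho$. We conclude that
\[
\ln\frac1{\pi_\rho(\Omega_\rho)}\le(4b_\rho+3+2N_\rho)\ln2+L_\rho\ln n+\sum_ia_{\rho,i}.
\]
Multiply by $\rho$, sum over scales, and apply \eqref{e:omit}, \eqref{e:busy} and \eqref{e:space}.
\end{proof}

For the random-order model we use the following inequality for permanents.

\begin{fact}[\citealp{CLL06}]
\label{f:permanent}
If $F$ is a nonnegative $T\times T$ matrix and $\sigma$ is a uniformly random permutation of $[T]$, then
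\[
\E\Big[\prod_{t}F_{t,\sigma(t)}\Big]\le\prod_{t}\Big(\frac1T\sum_{i}F_{t,i}^2\Big)^{1/2}.
\]
\end{fact}

\begin{proof}[Proof of Lemma~\ref{l:goodstate}]
For every $t$ we have $g_t(s_0)\le\OFF$, since the offline solution must travel from $s_0$ to the state where it serves task $t$. If $\Lambda=0$, we may therefore take $z=s_0$. Assume $\Lambda>0$. Markov's inequality gives $\Pr[\OFF\le\Lambda]\ge3/4$.

\medskip\noindent\emph{Large costs.} We first show that
\begin{equation}
\label{e:tail}
T\,\E\big[(g_1(s_0)-\Lambda)_+\big]\le\Lambda/3 .
\end{equation}
In the random-order model, $\max_tg_t(s_0)$ is not random. It is thus at most $\E[\OFF]$, and the left side is zero. In the i.i.d.\ model, consider the disjoint events that $t$ is the only step with $g_t(s_0)>\Lambda$. All other steps have $g_u(s_0)\le\Lambda$ with probability at least $3/4$. By independence,
\[
\frac\Lambda4\ge\E\big[\max_tg_t(s_0)\big]\ge\frac34\,T\,\E\big[g_1(s_0)\,\ind[g_1(s_0)>\Lambda]\big],
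\]
which gives \eqref{e:tail}.

Let $z$ minimize $\E[\min\{g_1(x),2\Lambda\}]$ over $x\in B(s_0,\Lambda)$, and let $\mu$ be the minimum. Since $(g_1(z)-2\Lambda)_+\le(g_1(s_0)-\Lambda)_+$, inequality \eqref{e:tail} gives $T\phi(z)\le T\mu+\Lambda/3$. It remains to show that $T\mu\le C\Lambda\ln n$, and we may assume $\mu>0$.

Put $p(x,r)=\Pr[g_1(x)>r]$ and $\mu_\rho(x)=\min\{8\rho\,p(x,8\rho),\ \mu\}$. For every $a\ge0$ we have $\sum_\rho8\rho\,\ind[a>8\rho]\ge\min\{a,2\Lambda\}$. Hence
\begin{equation}
\label{e:layers}
\sum_\rho\mu_\rho(x)\ge\mu\qquad\text{for all }x\in B(s_0,\Lambda).
\end{equation}

\medskip\noindent\emph{One scale.} Fix $\rho$ and a sketch $\omega$. Let $H_t=\ind[g_t(\omega_t)>4\rho]$, with $H_t=0$ if $\omega_t=\bot$, and let $p_t=\E[H_t]$. In both models,
\[
\E\Big[e^{-\sum_tH_t}\Big]\le\prod_t\big(1-(1-e^{-2})p_t\big)^{1/2}\le e^{-\sum_tp_t/3}.
\]
For i.i.d.\ tasks, the first inequality follows from independence and the Cauchy--Schwarz inequality. For random order it is Fact~\ref{f:permanent}. Define
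\[
Y_\rho(\omega)=\sum_t\Big(\frac{p_t}3-H_t\Big),\qquad Z_\rho=\sum_\omega\pi_\rho(\omega)\,e^{Y_\rho(\omega)} .
\]
Then $\E[Z_\rho]\le1$, so $\sum_\rho\rho Z_\rho\le8\Lambda$ with probability at least $3/4$.

\medskip\noindent\emph{Summing the scales.} Fix a realization of the tasks for which both $\sum_\rho\rho Z_\rho\le8\Lambda$ and $\OFF\le\Lambda$. Let $\gamma$ be an optimal offline walk for it. This walk has length at most $\Lambda$, stays in $B(s_0,\Lambda)$, and satisfies $\sum_tg_t(\gamma_t)\le\Lambda$. Take $E_\rho$ and $\Omega_\rho$ from Lemma~\ref{l:code}.

Let $\omega\in\Omega_\rho$ and $t\notin E_\rho$, so that $d(\omega_t,\gamma_t)\le3\rho$. The Lipschitz property gives $H_t\le\ind[g_t(\gamma_t)>\rho]$ and $p_t\ge p(\gamma_t,8\rho)$. Therefore
\[
\rho\,Y_\rho(\omega)\ge\frac1{24}\Big(\sum_{t=1}^T\mu_\rho(\gamma_t)-\mu|E_\rho|\Big)-\rho\sum_{t=1}^T\ind[g_t(\gamma_t)>\rho].
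\]
On the other hand,
\[
\min_{\omega\in\Omega_\rho}Y_\rho(\omega)\le\ln Z_\rho+\ln\frac1{\pi_\rho(\Omega_\rho)}\le Z_\rho+\ln\frac1{\pi_\rho(\Omega_\rho)} .
\]
Combine these two inequalities and sum over $\rho$. Using \eqref{e:layers} and $\sum_\rho\rho\,\ind[a>\rho]\le2a$, we get
\[
\frac{T\mu}{24}\le8\Lambda+2\Lambda+\sum_\rho\Big(\mu|E_\rho|+\rho\ln\frac1{\pi_\rho(\Omega_\rho)}\Big).
\]
By Lemma~\ref{l:code}, the number $\xi=T\mu/\Lambda$ satisfies $\xi\le C(\ln n+\ln(1+\xi))$. Since $C\ln(1+\xi)\le\xi/2+O(1)$ and $n\ge2$, it follows that $\xi=O(\ln n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:separation}]
\emph{The space.} Fix $J\ge2$. A state is a pair $(u,a)$, where $u\in\mathbb Z/2^J\mathbb Z$ is a position on a cycle and $a=(a_0,\dots,a_{J-1})\in[q]^J$. Thus $n=(2q)^J$. For $0\le j<J$, let $W_j=\{u:u\equiv2^j\pmod{2^{j+1}}\}$. These sets are disjoint. Join $(u,a)$ to $(u+1,a)$. Also join $(u,a)$ to $(u,a')$ whenever $u\in W_j$ and $a,a'$ differ only in coordinate $j$. Let $d$ be the shortest-path metric with unit edges. The initial state is any state with position $0$.

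\medskip\noindent\emph{Its dimension.} Let $S$ be a set of diameter $r\ge1$. Shortest paths from a fixed point of $S$ to the other points of $S$ stay within an arc of at most $2r+1$ positions. This arc contains at most one position from the sets $W_j$ with $2^j>2r$. So at most one coordinate with $2^j>2r$ varies on $S$.

Let $k$ be the largest integer, possibly negative, with $2^k\le r/16$. Divide the arc into $O(1)$ subarcs of diameter at most $r/16$. Classify the points of $S$ by their subarc, by the one high coordinate that may vary, and by the at most six coordinates with $2^k\le2^j\le2r$. There are $O(q^7)$ classes.

Two states in the same class differ only in their positions and in coordinates $j<k$. If $k\ge1$, a walk of $2^k$ steps along the cycle meets every $W_j$ with $j<k$. We can make this walk, correct those coordinates along the way, and return. In all cases the two states are at distance at most $3\cdot2^k+r/16\le r/2$. Hence the dimension is $O(\log q)$.

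\medskip\noindent\emph{The distribution.} Put $\epsilon=J^{-1/q}/2$. For each coordinate $j$ and value $b\in[q]$, the task $(j,b)$ has probability $\epsilon2^{-j}/q$. It charges the diameter of $M$ to states with $a_j=b$, and nothing to other states. The remaining probability goes to the zero task.

\medskip\noindent\emph{The online cost.} Fix a state $(u,a)$, and let $\delta_j$ be the distance on the cycle from $u$ to $W_j$. Serving the task $(j,a_j)$ from this state costs at least $\delta_j$. The sets $W_j$ and $W_{j+1}$ are at distance $2^j$, so $2^{-j}\delta_j+2^{-j-1}\delta_{j+1}\ge1/2$. Summing over $j$ gives $\sum_j2^{-j}\delta_j\ge(J-1)/4$. By Lemma~\ref{l:static}(b),
\[
\OPT_D\ge T\min_x\phi(x)\ge\frac{T\epsilon(J-1)}{4q}.
\]
In particular $\E[\OFF]\ge\phi(s_0)>0$.

\medskip\noindent\emph{The offline cost.} Choose anchors in hindsight as follows. In step $t$, move to position $t\bmod2^J$. If this position lies in $W_j$, set $a_j$ to a value $b$ such that task $(j,b)$ does not occur in steps $t,\dots,t+2^{j+1}-1$, provided such a value exists. We call these steps a \emph{period} of coordinate $j$. The anchor moves at most $2$ per step.

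A task $(j,b)$ can be served from any state at cost at most $2^j+1\le2^{j+1}$. Thus $\E[g_t(x_t)]\le2J\epsilon\le J$ for every $t$.

For $t>2^J$, a task $(j,b)$ in step $t$ has positive cost only if the other $q-1$ tasks of coordinate $j$ all occur in the same period. By a union bound over their times, this has conditional probability at most $(2\epsilon/q)^{q-1}\le\epsilon^{q-1}$. For such $t$,
\[
\E[g_t(x_t)]\le\sum_j\epsilon2^{-j}\cdot\epsilon^{q-1}\cdot2^{j+1}=2J\epsilon^q\le1 .
\]
For $T\ge J2^J$, the expected anchor cost is therefore at most $4T$, and Lemma~\ref{l:static}(a) gives $\E[\OFF]\le8T$. Hence
\[
\frac{\OPT_D}{\E[\OFF]}\ge\frac{\epsilon(J-1)}{32q}\ge\frac{J^{1-1/q}}{128q}.
\]
Since $J=\log n/\log(2q)$, the theorem follows.
\end{proof}

\end{document}
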